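# Laminar Convex Minimization with Predictions: Polylogarithmic Dependence on the Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction of an optimal solution can shorten the running time of a discrete optimization algorithm. Oki and Sakaue (NeurIPS 2023) showed that *laminar convex minimization* with $n$ variables can be solved in $O(n\eta)$ time from a prediction with $\ell_1$-error $\eta$, provided that the minimizer is unique. We give a deterministic algorithm that runs in $O(n\log\eta\cdot\log\min\{n,\eta\})$ time and does not need uniqueness. It is exact, allows an arbitrary convex cost on every set of the laminar family, and accesses costs only by evaluation. With the zero vector as its prediction, it also improves the worst-case bound by a factor of $n$. We further prove that even randomized algorithms need $\Omega(n\log\eta)$ evaluations, so our bound is optimal up to one logarithmic factor.

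## 1 Introduction

When similar optimization problems are solved repeatedly, past solutions can be used to predict the next one. Dinitz et al. [6] showed that such predictions provably accelerate weighted bipartite matching. Sakaue and Oki [19] generalized the approach to L-convex function minimization, and Oki and Sakaue [16] developed it for M-convex functions. The main theorem of the latter work concerns laminar convex minimization:

$$
(\mathsf{Laminar})\qquad \min_{x\in\mathbb Z^N}\ \sum_{Y\in\mathcal F}f_Y(x(Y))\quad\text{s.t.}\quad x(N)=R,\quad \ell_Y\le x(Y)\le u_Y\ \ (Y\in\mathcal F).
$$

Here $N=\{1,\dots,n\}$, $x(Y)=\sum_{i\in Y}x_i$, and any two members of $\mathcal F\subseteq2^N$ are nested or disjoint. Each $f_Y:\mathbb R\to\mathbb R$ is convex, $R$ is an integer, and the bounds are integers or infinite. The problem models resource allocation in a hierarchy in which every level incurs costs.

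We assume that an optimal solution exists. The error of a prediction $\hat x\in\mathbb R^N$ is measured by

$$
\eta:=2+\min\{\|x-\hat x\|_1 : x\text{ is optimal}\},
$$

where the additive constant keeps logarithms positive. The algorithm of [16, Theorem 4.1] moves one unit per iteration and takes $O(n\eta)$ time. Its bound is thus quadratic as soon as each coordinate is off by one. We show that the dependence on $\eta$ can be reduced exponentially while the dependence on $n$ stays linear.

**Table 1.** Bounds for $\mathsf{Laminar}$ with costs given by evaluation oracles.

| Setting | This paper | Previous bound |
|---|---|---|
| With a prediction | $O(n\log\eta\cdot\log\min\{n,\eta\})$ | $O(n\eta)$, unique minimizer [16] |
| Worst case ($x\ge0$, $R\ge2$) | $O(n\log R\cdot\log\min\{n,R\})$ | $O(n^2\log n\log R)$ [10, 18]; see [16, Table 1] |
| Lower bound with a prediction | $\Omega(n\log\eta)$ | – |

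### 1.1 Our contribution

Our main result (Theorem 4.1) is the first row of Table 1. The bound is at most $O(n\log^2\eta)$, so it is never worse than $O(n\eta)$ and is asymptotically better whenever $\eta\to\infty$. The algorithm need not know $\eta$. Moreover, $\eta$ refers to the nearest optimal solution. For $\mathsf{Laminar}$, this removes the uniqueness assumption, whose elimination was posed as an open problem in [16]. The second row follows by taking $\hat x=0$. The third row is Theorem 5.1.

The difficulty comes from costs on non-singleton sets. Moving a single unit may change $\Theta(n)$ marginal costs in unrelated ways, so a dynamic data structure does not by itself speed up the greedy algorithm. We instead solve one path of the laminar tree at a time, replacing the attached subtrees with approximations that err in a known direction. The resulting solutions give certified bounds on the true optimum.

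### 1.2 Related work

Fast resource allocation algorithms are known for separable objectives. These include algorithms for box constraints [8], laminar upper bounds [9], and nested lower and upper bounds [24]; see [21] for a survey. They do not allow general costs on non-singleton sets. Tseng and Luo [23] compute nested sums and infimal convolutions of explicitly given functions in time that depends on the number of pieces. Lu and Hochbaum [13] study a continuous problem with convex costs on a chain. Moriguchi, Shioura, and Tsuchimura [14] approach $\mathsf{Laminar}$ by continuous relaxation, and Oki and Shioura [17] analyze long steps for general M-convex functions.

$\mathsf{Laminar}$ is also a convex-cost flow problem. Almost-linear-time flow algorithms [4, 5] give high-accuracy fractional solutions for suitably represented convex costs. A recent near-linear-time algorithm [25] treats minimum-cost flow with polynomially bounded integer data. Dong et al. [7] approximately minimize decomposable convex functions with nearly linearly many subgradient queries and polynomial additional time. In contrast, our algorithm finds an exact integer optimum, and its time bound does not depend on the magnitudes of the costs or the gaps between them. We know of no earlier near-linear bound for $\mathsf{Laminar}$ in this model.

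We build on several known ideas: merging sorted slopes [23], heavy paths [22], and linear-time selection [2]. Our lazily sorted buckets are in the spirit of deferred data structuring [11]. The scaling step is a version of Hochbaum's one-sided proximity argument [9]. Section 4.3 adapts the use of extreme boundary values by Vidal, Gribel, and Jaillet [24]. Measuring error against the whole optimal set follows [20]. Our lower bound hides information in randomly chosen summands, as in [1].

## 2 Preliminaries

Logarithms are to base two, $n\ge2$, and $e_i$ is the $i$th unit vector. As in [16], arithmetic operations, rounding, comparisons, and evaluations of $f_Y$ take constant time, and $\mathcal F$ is given as a tree. By adding sets with no cost or bounds, we make this tree *binary*: its root is $N$, its leaves are the singletons, and every inner vertex has two children.

We use the following optimality test, which does not require a unique minimizer.

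**Proposition 2.1** ([15, Theorem 6.26], [16, Section 4.2]). *A feasible solution $x$ of $\mathsf{Laminar}$ is optimal if and only if no feasible $x+e_i-e_j$ has smaller cost. This condition can be checked in $O(n)$ time.*

### 2.1 Tree instances and exchange arguments

A *tree instance* consists of a rooted tree, an integer interval (*box*) for each leaf, an integer *total* $D$, and a cost $\phi_v$ for each vertex $v$. Costs take values in $\mathbb R^k$ for a constant $k$, ordered lexicographically. The *marginal* $\gamma_v(t):=\phi_v(t)-\phi_v(t-1)$ must be nondecreasing in the integer $t$.

For a vector $x$ on the leaves, $x_v$ denotes its sum over the leaves below $v$. The task is to minimize $\sum_v\phi_v(x_v)$ over integer vectors in the boxes with $x_{\rm root}=D$. The *width* of the instance is the sum of the box lengths. A leaf is *fixed* if its box is a single point.

An instance is *generic* if the last coordinate of the marginals is zero at inner vertices and no two non-fixed leaves share a value of that coordinate. In a generic instance, every exchange $x\mapsto x+e_i-e_j$ between distinct feasible points changes the cost. Translating the variables and reflecting them ($x\mapsto-x$) preserve genericity. We record these operations by one sign and one offset per vertex, so they do not slow down evaluations.

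For distinct leaves $i,j$, let $P_{ij}$ be the path from $i$ up to, but excluding, their lowest common ancestor. Adding $e_i-e_j$ to $x$ changes the cost by

$$
\sum_{v\in P_{ij}}\gamma_v(x_v+1)-\sum_{v\in P_{ji}}\gamma_v(x_v). \tag{1}
$$

**Lemma 2.2.** *Let $d$ be a vector on the leaves with $d_i<c\le d_{\rm root}$ for a leaf $i$ and a number $c$. Then there is a leaf $j\ne i$ such that $d_v<c$ on $P_{ij}$ and $d_v>0$ on $P_{ji}$.*

*Proof.* Take the lowest ancestor $v$ of $i$ with $d_v\ge c$. Its child toward $i$ has value less than $c$, so another child has positive value. From that child, descend through vertices of positive value to a leaf $j$. ∎

Let $x,x'$ be feasible for two instances on the same tree, with marginals $\gamma,\gamma'$. A pair of distinct leaves $(i,j)$ is *crossing for $(x,x')$* if $x+e_i-e_j$ and $x'-e_i+e_j$ are feasible for the respective instances and

$$
\gamma_v(x_v+1)\le\gamma'_v(x'_v)\ \text{ on }P_{ij},\qquad \gamma_v(x_v)\ge\gamma'_v(x'_v+1)\ \text{ on }P_{ji}.
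$$

Where $\gamma_v=\gamma'_v$, these inequalities follow from $x_v<x'_v$ and $x_v>x'_v$, respectively.

**Lemma 2.3.** *If $x,x'$ are optimal and at least one of the two instances is generic, there is no crossing pair. In particular, a generic instance has at most one optimum.*

*Proof.* By (1), the cost changes of the two exchanges sum to at most zero. However, both are nonnegative and one is nonzero. Two distinct optima of one instance would have a crossing pair, by Lemma 2.2 with $d=x-x'$ and $c=0$. ∎

### 2.2 Sorted lists and sketches

All lists are nondecreasing, and $X(t)$ is the $t$th entry of $X$. We write $X\sqcup Y$ for the merged list and $\gamma+X$ for the list $t\mapsto\gamma(t)+X(t)$. A *split* of $t$ for $(X,Y)$ is a pair $(y,y')$ with $y+y'=t$ such that the first $y$ entries of $X$ and the first $y'$ entries of $Y$ are $t$ smallest entries of $X\sqcup Y$.

Suppose that the boxes are $[0,w_i]$. Infimal convolution of convex functions merges their marginals (see, e.g., [23]). Hence the optimal cost of the subtree at $v$, as a function of $x_v$, has the marginal list

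$$
g_i=(\gamma_i(1),\dots,\gamma_i(w_i))\ \text{ at a leaf},\qquad g_v=\gamma_v+(g_a\sqcup g_b)\ \text{ if $v$ has children }a,b. \tag{2}
$$

Splitting $D$ from the root downward yields an optimum. This recursion is too slow for our purposes, so we approximate the lists.

For an integer $\sigma\ge0$, a *$\sigma$-sketch* of $X$ is a list $\tilde X$ of the same length such that

$$
\tilde X(t)\le X(t)\ \text{ for all }t,\qquad X(t-\sigma)\le\tilde X(t)\ \text{ for }t>\sigma.
$$

Equivalently, for every $p$, the number of entries at most $p$ in $\tilde X$ exceeds that in $X$ by between $0$ and $\sigma$. Consequently, $\tilde X\sqcup Y$ is a $\sigma$-sketch of $X\sqcup Y$. Also, a $\sigma'$-sketch of $\tilde X$ is a $(\sigma+\sigma')$-sketch of $X$.

## 3 Warm-start framework without uniqueness

Round $\hat x$ to a nearest integer vector, and then adjust the first coordinate so that the sum is $R$. Call the result $x^\circ$; it need not be feasible. For any feasible $x$, the rounded vector is within $\ell_1$-distance $2\|x-\hat x\|_1$ of $x$, and the adjustment is at most this distance. Therefore $\|x-x^\circ\|_1\le4\|x-\hat x\|_1$.

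Consider the tree instance with total $R$, unbounded boxes, and objective

$$
\Bigl(\ \sum_Y\operatorname{dist}(x(Y),[\ell_Y,u_Y]),\quad \sum_Yf_Y(x(Y)),\quad \|x-x^\circ\|_1,\quad \sum_i i\,x_i\ \Bigr). \tag{3}
$$

It is generic, and its unique optimum $x^*$ is an optimal solution of $\mathsf{Laminar}$ nearest to $x^\circ$. In particular, $\|x^*-x^\circ\|_1\le4\eta$. The next theorem lets us assume that a bound on this distance is known. It uses repeated squaring, as in unbounded search [3].

**Theorem 3.1.** *Suppose that a procedure, given an integer $W\ge2$, finds $x^*$ within a known time bound $T(W)$ whenever $\|x^*-x^\circ\|_1\le W$. Suppose also that $T(2)\ge n$ and that $T(W)/\log W$ is nondecreasing. Then $\mathsf{Laminar}$ can be solved in $O(T(16\eta^2))$ time without knowing $\eta$.*

*Proof.* Try $W=2,4,16,\dots$, squaring each time. Abort a run if it exceeds $T(W)$ steps or reaches an undefined step. Check any output for feasibility and, by Proposition 2.1, for optimality. Some run with $W\le(4\eta)^2$ succeeds. Since $T(W^2)\ge2T(W)$, the budget of the last run dominates the total time. ∎

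The error measure is still the $\ell_1$-distance. Predictions can therefore be learned by online subgradient descent exactly as in [12] and [16, Proposition 3.2].

## 4 Laminar convex minimization

**Theorem 4.1.** *Given any prediction $\hat x\in\mathbb R^N$, an optimal solution of $\mathsf{Laminar}$ can be found deterministically in*

$$
O\bigl(n\log\eta\cdot\log\min\{n,\eta\}\bigr)
$$

*time. The optimal solution need not be unique.*

Section 4.1 gives subroutines for paths, and Section 4.2 combines them into a solver for instances of bounded width. That solver suffices when $W>n$. For $W\le n$, Sections 4.3 and 4.4 first reduce the width to a polynomial in $W$. Section 4.5 completes the proof.

### 4.1 Solving chains via lazily sorted buckets

A *chain* is given by lists $A_1,\dots,A_L$ of total length $K$ and marginals $\gamma_1,\dots,\gamma_L$. As a tree instance, it has inner vertices $v_1,\dots,v_L$ with these marginals. The children of $v_j$ are $v_{j-1}$ (if $j>1$) and a leaf $j$ with box $[0,|A_j|]$ and marginal $A_j$. We write $y_j=x_1+\dots+x_j$. Recursion (2) becomes

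$$
H_0=\emptyset,\qquad H_j=\gamma_j+(H_{j-1}\sqcup A_j). \tag{4}
$$

**Lemma 4.2.** *Suppose that the lists are stored in arrays.*

*(a) For $0<\varepsilon\le1$, a $\lfloor2\varepsilon K\rfloor$-sketch of $H_L$ can be computed in $O(L/\varepsilon+K)$ time.*

*(b) Let a total $0\le D\le K$ and a number $U\ge1$ be given. For each $j$, suppose we know an interval of length at most $U$ that contains $y_j$ in every optimum. Then a top-down splitting of $D$ in (4) can be computed in time*

$$
O\Bigl(\sum_{\delta}\Bigl(L+\sum_{j=1}^L\min\{|A_j|,\delta\}\Bigr)\Bigr),
$$

*where $\delta=1,2,4,\dots$ ranges over the powers of two up to $U$. Each $\gamma_j$ is evaluated $O(\log 2U)$ times.*

*Proof.* We may assume $K\ge1$. Call the list entries *items*, and let $K_j=|A_1|+\dots+|A_j|$. Implicitly append the coordinate $K_{j-1}+t$ to $A_j(t)$. This makes the items distinct and the chain generic. Splits and sketches remain valid when the coordinate is dropped.

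**The sweep.** Both parts use a sweep with an integer parameter $\delta\ge1$ and integer windows $[\alpha_j,\beta_j]$. Every processed item is *accepted*, *live*, or *rejected*. The live items are partitioned by value into consecutive buckets of size at most $\delta$. A bucket is unsorted and stores its size, its maximum, and a common additive offset. For $j=1,\dots,L$, do the following.

1. Insert the items of $A_j$ in increasing order. Each goes into the first bucket whose maximum exceeds it, or else into the last bucket. Create a bucket if there is none. Whenever a bucket reaches size $\delta+1$, halve it at its median.
2. Rank the accepted items first, then the live items by value, and then the rejected items. Accept every bucket whose ranks are all at most $\alpha_j$. Reject every bucket whose ranks all exceed $\beta_j$.
3. Add $\gamma_j(r)$ to each remaining bucket, where $r$ is its first rank.

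Step 3 preserves the order of the items. Halving takes $O(\delta)$ time [2] and occurs only after at least $\delta/2$ insertions into that bucket. If there are several live buckets, each has size at least $\delta/2$. Thus $O(1+(\beta_j-\alpha_j)/\delta)$ buckets survive Step 2. Step 1 needs only one forward pass over the buckets. The sweep therefore takes

$$
O\Bigl(K+\sum_j\bigl(1+(\beta_j-\alpha_j)/\delta\bigr)\Bigr) \tag{5}
$$

time.

**Part (a).** Use the windows $[0,K]$ and $\delta=\lceil\varepsilon K\rceil$. All items stay live. The value added at rank $t$ lies between $\gamma_j(t-\delta+1)$ and $\gamma_j(t)$. Together with the merging property of sketches, this shows inductively that the items after step $j$ form a $(\delta-1)$-sketch of $H_j$.

At the end, replace each item by the minimum of its bucket. This produces a sorted list that is a $2(\delta-1)$-sketch of $H_L$, and $2(\delta-1)\le\lfloor2\varepsilon K\rfloor$. The time bound follows from (5).

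**Part (b).** Let $x$ be the optimum of the generic chain, with partial sums $y_j$, and suppose $y_j\in[\alpha_j,\beta_j]$ for all $j$. Both $y_j$ and $K_j-y_j$ are nondecreasing in $j$. By induction, after step $j$ at most $y_j$ items have been accepted and at most $K_j-y_j$ have been rejected.

Define $\tilde\gamma_j(t)$ to be $-M$ at accepted ranks, $+M$ at rejected ranks, and the value added in Step 3 at live ranks. Here $M$ is a unit in a new leading coordinate. Then $\tilde\gamma_j$ is nondecreasing.

The sweep carries out (4) for the marginals $\tilde\gamma_j$, except that it does not record the values of accepted and rejected items. Indeed, those items keep a negative and a positive leading coordinate, respectively. Hence the accepted items, together with the smallest live items needed to reach $D$, give the optimum $\tilde x$ of the modified chain. We find it by one selection.

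The counts above and the bucket size imply, for $1\le t\le K_j$,

$$
\tilde\gamma_j(t)\le\gamma_j(y_j)\ \text{ if }t\le y_j,\qquad \tilde\gamma_j(t)\ge\gamma_j(y_j+1)\ \text{ if }t\ge y_j+\delta. \tag{6}
$$

We claim that the partial sums of $\tilde x$ satisfy

$$
\tilde y_j-\delta<y_j\le\tilde y_j\quad\text{for all }j. \tag{7}
$$

The two sequences agree at $j=0$ and $j=L$. Suppose that $\tilde y_j\ge y_j+\delta$ on a maximal nonempty range $r\le j<s$. Then $\tilde x_r>x_r$ and $\tilde x_s<x_s$, so (6) makes $(r,s)$ crossing for $(x,\tilde x)$. Similarly, a maximal range with $\tilde y_j<y_j$ gives a crossing pair for $(\tilde x,x)$. Lemma 2.3 excludes both cases, proving (7).

Now run the sweep for decreasing powers of two $\delta$, starting with the largest one at most $U$. Use (7) to obtain the next windows. In every round the windows have length at most $2\delta$, and the round with $\delta=1$ returns $x$.

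Before each round, intersect the box of leaf $j$ with $[\alpha_j-\beta_{j-1},\,\beta_j-\alpha_{j-1}]$, where $\alpha_0=\beta_0=0$. This retains $x$. After translating the lower bounds to zero, at most $\min\{|A_j|,4\delta\}$ items of $A_j$ remain. The time bound now follows from (5), and each $\gamma_j$ is evaluated $O(1)$ times per round. ∎

### 4.2 Shrinking boxes via sketches on heavy paths

In this subsection, $x^*$ denotes the optimum of a feasible generic binary tree instance with $m$ vertices, boxes $[0,w_i]$, and width $\lambda\ge1$.

**Lemma 4.3.** *An integer vector $z$ with $0\le z\le x^*$ and $\|x^*-z\|_1\le\lambda/16$ can be computed in $O((m+\lambda)\log2\lambda)$ time.*

*Proof.* Let $\lambda_v$ be the width below $v$. At each inner vertex, call a child of largest width *heavy* and the other child *light*. The edges to heavy children partition the vertices into *heavy paths*. A leaf of positive width has at most $\log\lambda$ light vertices on its path to the root, so $\sum_{v\text{ light}}\lambda_v\le\lambda\log\lambda$.

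Set $\varepsilon=1/(32\log2\lambda)$. Let $\sigma_v=\lfloor2\varepsilon\lambda_v\rfloor$ for light $v$, and let $\sigma_v=0$ otherwise. Then $\sum_v\sigma_v\le\lambda/16$.

**Bottom-up pass.** Define $h_i=(\gamma_i(1),\dots,\gamma_i(w_i))$ at a leaf, and $h_v=\gamma_v+(\tilde h_a\sqcup\tilde h_b)$ at a vertex with children $a,b$. Here $\tilde h_v$ is a $\sigma_v$-sketch of $h_v$. In particular, $\tilde h_v=h_v$ for heavy $v$.

A heavy path $v_1,\dots,v_L$, read upward, is a chain with $H_j=h_{v_j}$. Its list $A_1$ consists of $w_{v_1}$ zeros, and $A_j$ for $j>1$ is the sketch at the light child of $v_j$. We compute only the sketches at light vertices, using Lemma 4.2(a). This takes $O((m+\lambda)\log2\lambda)$ time.

**Top-down pass.** Set $\zeta_{\rm root}=D$. Given $\zeta_v$, take a split $(s_a,s_b)$ of $\zeta_v$ for $(\tilde h_a,\tilde h_b)$, and put $\zeta_c=\max\{0,s_c-\sigma_c\}$ for $c=a,b$. Let $z$ be the restriction of $\zeta$ to the leaves. At most $\sigma_v$ units are lost at $v$, so $\sum_iz_i\ge D-\lambda/16$.

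Nothing is lost at heavy vertices. Hence one call to Lemma 4.2(b), with $U=K$, finds all splits on a heavy path of width $K\ge1$. It takes time

$$
O\Bigl(L\log2K+\sum_{j:A_j\ne\emptyset}|A_j|\log\frac{2K}{|A_j|}\Bigr).
$$

Charge $\log(2K/|A_j|)$ to each unit of width represented in $A_j$. Along a leaf-to-root path, the value $K$ of one heavy path is the value $|A_j|$ on the next. The charges to each unit thus telescope to $O(\log2\lambda)$, which gives the time bound.

**Correctness.** Suppose that $z_i>x_i^*$. Let $v$ be the lowest ancestor of $i$ with $\zeta_v\le x_v^*$. Let $a$ be its child toward $i$, and let $b$ be its other child.

Every vertex $u$ on the path from $i$ to $a$ has $\zeta_u>x_u^*\ge0$, and hence $\zeta_u=s_u-\sigma_u$. If $p$ is its parent, the sketch and split properties give

$$
h_u(\zeta_u)\le\tilde h_u(s_u)\le h_p(\zeta_p)-\gamma_p(\zeta_p).
$$

Combining these inequalities along the path yields

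$$
\sum_{u\text{ from $i$ to }a}\gamma_u(x_u^*+1)\le h_a(\zeta_a)\le\tilde h_a(s_a). \tag{8}
$$

Since $s_a>x_a^*$ and $\zeta_v\le x_v^*$, we have $s_b<x_b^*$. Consequently,

$$
\tilde h_a(s_a)\le\tilde h_b(s_b+1)\le h_b(x_b^*). \tag{9}
$$

Next, consider any inner vertex $u$ with $x_u^*\ge1$. The first $x_c^*$ entries of $\tilde h_c$, over its two children $c$, are $x_u^*$ entries of the merged list. Their maximum is at least the entry of rank $x_u^*$ in that list. Thus some child $c$ with $x_c^*\ge1$ satisfies

$$
h_u(x_u^*)\le\gamma_u(x_u^*)+\tilde h_c(x_c^*)\le\gamma_u(x_u^*)+h_c(x_c^*).
$$

Descending from $b$ in this way, we reach a leaf $j$ with $x_j^*\ge1$ and $h_b(x_b^*)\le\sum_{u\in P_{ji}}\gamma_u(x_u^*)$. The vector $x^*+e_i-e_j$ is feasible because $x_i^*<z_i\le w_i$. By (1), (8), and (9), it costs no more than $x^*$, contradicting uniqueness. ∎

Scaling removes the linear dependence on $\lambda$.

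**Proposition 4.4.** *The optimum $x^*$ can be computed in $O\bigl(m\log(2\lambda)\log(2\min\{m,\lambda\})\bigr)$ time.*

*Proof.* We first find $0\le z\le x^*$ with $\|x^*-z\|_1\le\lambda/4$ in $O(m\log(2\min\{m,\lambda\}))$ time. If $\lambda\le16m$, Lemma 4.3 does this.

Otherwise, let $q=\lfloor\lambda/(16m)\rfloor$. Form the generic instance with

$$
\gamma'_v(t)=\gamma_v(q(t-1)+1),\qquad w'_i=\lceil w_i/q\rceil,\qquad D'=\lfloor D/q\rfloor.
$$

It is feasible and has width $\lambda'\le\lambda/q+m\le33m$. Let $x'$ be its optimum.

We claim that $x_i^*>q(x'_i-1)$ for every leaf $i$. If this fails at $i$, apply Lemma 2.2 with $d=x^*-qx'$ and $c=1-q$. We obtain $j$ such that

$$
x_v^*+1\le q(x'_v-1)+1\ \text{ on }P_{ij},\qquad x_v^*\ge qx'_v+1\ \text{ on }P_{ji}.
$$

At the two leaves, these inequalities imply $x_i^*<w_i$, $x'_i\ge1$, $x_j^*\ge1$, and $x'_j<w'_j$. Thus $(i,j)$ is crossing for $(x^*,x')$, a contradiction.

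Apply Lemma 4.3 to the scaled instance to get $z'\le x'$, and set $z_i=q\max\{0,z'_i-1\}$. The claim gives $z\le x^*$. Using $qm\le\lambda/16$, we also have

$$
D-\sum_iz_i\le q+\frac{q\lambda'}{16}+qm<\frac\lambda4.
$$

To solve the instance, first replace $x$ by $w-x$ if necessary, so that $D\ge\lambda/2$. Compute $z$ as above, raise the lower bounds to $z$, and translate them back to zero. Since $\sum_iz_i\ge\lambda/4$, the width drops to at most $3\lambda/4$. After $O(\log2\lambda)$ repetitions it is zero. ∎

### 4.3 Fixing most variables via extreme boundary values

We return to instance (3), translated so that $x^\circ=0$. In this subsection and the next, we assume $\|x^*\|_1\le W$ and $2\le W\le n$. In particular, $|x_v^*|\le W$ at every vertex.

**Lemma 4.5.** *Boxes that contain $x^*$ and have total length at most $8n/W$ can be computed in $O(n\log^2W)$ time.*

*Proof.* Process the tree bottom-up. *Cut* a non-root vertex if at least $W^2$ leaves below it do not lie below a previously cut vertex. There are at most $n/W^2$ cuts. They divide the tree into binary pieces, each with fewer than $2W^2$ original leaves. A cut vertex is the root of one piece and a leaf of another.

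In each piece, give the original leaves the box $[-W,W]$ and fix the cut leaves at $W$. Set the total to $-W$, except that the topmost piece has total $0$. If the total is below the sum of the lower bounds, put $z_i=-W$ at the original leaves. Otherwise the piece is feasible, and we compute its optimum $z$. Each piece has width at most $4W^3$, so Proposition 4.4 takes $O(n\log^2W)$ time in all.

We show that $z_i\le x_i^*$ at every original leaf. Only feasible pieces need an argument. The restriction of $x^*$ to a piece is optimal when the total and the cut leaves are fixed at their values under $x^*$. The vector $d=x^*-z$ is nonnegative at the root of the piece and nonpositive at its cut leaves. If $d_i<0$, Lemma 2.2 with $c=0$ gives a leaf $j$ with $d_j>0$, which must be original. Then $(i,j)$ is crossing for $(x^*,z)$, contradicting Lemma 2.3.

In either kind of piece, the sum of $z$ over the original leaves is at least the prescribed total minus the prescribed values of the cut leaves. Each prescribed value at a cut vertex is within $2W$ of its value under $x^*$, and each cut vertex occurs in two pieces. Hence

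$$
\sum_i(x_i^*-z_i)\le4W\cdot n/W^2=4n/W.
$$

The reflected instance gives upper bounds with the same guarantee. ∎

### 4.4 Locating mispredicted variables via geometric sampling

**Lemma 4.6.** *Given the boxes of Lemma 4.5, all but $W^{O(1)}$ coordinates of $x^*$ can be determined in $O(n\log W)$ time.*

The rest of this subsection proves the lemma.

**Contracting the tree.** Clamp the zero vector into the boxes, and take the resulting point as the new origin. This preserves $\|x^*\|_1\le W$, and fixed leaves now have value zero. Delete the fixed leaves and all vertices with no remaining leaf below them. If nothing remains, we are done. Otherwise, merge every vertex that has a single child with that child, adding their marginals.

We obtain a generic binary tree instance with $O(n/W)$ vertices. Its optimum is $x^*$ even with unbounded boxes, so we drop the boxes. Evaluating every marginal once takes $O(n)$ time in total. We can therefore afford, at each vertex, $O(\log W)$ evaluations and $O(W\log W)$ other operations.

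Within this budget, we will list $W^{O(1)}$ leaves that include all leaves with $x_i^*>0$. Reflection handles those with $x_i^*<0$.

**Good vertices.** We define good vertices recursively. For a good vertex $v$, let $g_v$ be the marginal, on all of $\mathbb Z$, of the optimal cost of its subtree as a function of $x_v$. Every leaf is *good*. An inner vertex is *good* if its children $a,b$ are good and

$$
\max\{g_a(0),g_b(0)\}\le\min\{g_a(1),g_b(1)\}. \tag{10}
$$

All other vertices are *bad*.

Condition (10) says that $(0,0)$ is an optimal division of zero between the children. Optimal divisions of other totals then arise by greedily adding or removing units. Writing $g_v^+=(g_v(1),g_v(2),\dots)$, we obtain

$$
g_v(0)=\gamma_v(0)+\max\{g_a(0),g_b(0)\},\qquad g_v^+=\gamma_v+(g_a^+\sqcup g_b^+). \tag{11}
$$

We record three consequences.

- By uniqueness, $x^*$ is nonnegative below a good vertex $v$ if $x_v^*\ge0$, and nonpositive if $x_v^*\le0$.
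- The last coordinate of $g_v(t)$ is that of some leaf below $v$. Replacing a good subtree by a leaf with marginal $g_v$ thus preserves genericity.
- At a *minimal* bad vertex, meaning one with two good children, (10) fails. Hence $x^*$ is nonzero somewhere below it, and there are at most $W$ such vertices.

**Sampled marginals.** For $t\ge1$, let $\rho(t)$ be the least power of two that is at least $t$. Put $\mu(t)=\max\{1,2t-2\}$, so that $t\le\rho(t)\le\mu(t)$. For good $v$, define $\bar g_v$ by the recursion for $g_v^+$, replacing $\gamma_v(t)$ with $\gamma_v(\rho(t))$ at every vertex, including the leaves. Then

$$
g_v(t)\le\bar g_v(t)\le g_v(\mu(t))\qquad(t\ge1). \tag{12}
$$

Both inequalities hold at leaves and survive the addition of marginals. The first clearly survives merging. For the second, let $p$ be the entry of rank $\mu(t)$ in $g_a^+\sqcup g_b^+$. Suppose a child contributes $k\ge1$ of the first $\mu(t)$ entries. Since $\mu(\lfloor k/2\rfloor+1)\le k$, its sampled list has more than $k/2$ entries at most $p$. Together, the sampled lists have more than $\mu(t)/2\ge t-1$ such entries, which proves (12).

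One bottom-up pass identifies the good vertices and computes $g_v(0)$ and the first $2W$ entries of $\bar g_v$. It can test (10) because $\bar g_v(1)=g_v(1)$. This pass fits the budget.

**Bounding the branches of a path.** Let $v_0,v_1,\dots,v_L$ be an upward path with $L\ge1$, such that the other child $u_j$ of each $v_j$ ($j\ge1$) is good. Given integers $1\le B\le W$ and $C\in\{0,W\}$, form the following *path instance*:

- The total at $v_L$ is $B$, and $v_0$ is a leaf fixed at $-C$.
- The vertices $v_1,\dots,v_L$ keep their exact marginals.
- Each $u_j$ is a leaf with box $[-C,2W]$. Its marginal $A_j(t)$ is $\bar g_{u_j}(t)$ for $t\ge1$ and $g_{u_j}(0)$ for $t\le0$.

This instance is feasible, and $A_j\ge g_{u_j}$ everywhere. Let $z$ be any optimum, and write $z_j$ for its value at $u_j$.

**Lemma 4.7.** *Suppose that $x^*_{v_L}\le B$ and that $x^*$ is at least $-C$ at $v_0,u_1,\dots,u_L$. Then $x^*_{u_i}\le2z_i$ for every $i$ with $x^*_{u_i}\ge0$.*

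*Proof.* The vector $x^*$ induces the optimum of a generic instance on the same tree. In that instance, the $u_j$ have marginals $g_{u_j}$, and the values at $v_0$ and $v_L$ are fixed according to $x^*$.

Suppose that $x^*_{u_i}\ge0$ and $x^*_{u_i}>2z_i$. Then $z_i<x^*_{u_i}$, and

$$
A_i(z_i+1)\le g_{u_i}(x^*_{u_i}).
$$

Indeed, for $z_i<0$ the left side is $g_{u_i}(0)$. For $z_i\ge0$, the inequality follows from (12) and $\mu(z_i+1)\le x^*_{u_i}$.

Apply Lemma 2.2 at $u_i$ with $d=z-x^*$ and $c=0$. The resulting leaf has $d>0$, so it is some $u_j$ rather than $v_0$. It satisfies $A_j(z_j)\ge g_{u_j}(x^*_{u_j}+1)$. Moreover, $z_i+1\le W$ and $z_j-1\ge-C$. The inner marginals of the two instances agree, so $(u_i,u_j)$ is crossing for $(z,x^*)$, a contradiction. ∎

We use path instances in two cases. If $C=0$, then $z_j\ge0$ and $\sum_jz_j=B$. If $B=C=W$, the hypotheses of Lemma 4.7 always hold. In that case, $z_j<0$ implies $x^*_{u_j}<0$, which happens for at most $W$ indices. Since $\sum_jz_j=2W$, we get

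$$
\sum_j|z_j|\le2W+2W^2. \tag{13}
$$

In both cases we know intervals of length $O(W^2)$ for all partial sums. After translation, Lemma 4.2(b) solves the path instance with $O(\log W)$ evaluations and $O(W\log W)$ other operations per path vertex.

**Searching a good subtree.** For a good vertex $v$ and an integer $0\le B\le W$, we use the following procedure.

> **Algorithm 1:** $\mathrm{Search}(v,B)$
>
> 1. If $B=0$, stop. Otherwise, let $s$ be the least positive integer with $s+\mu(s)>B$.
> 2. Walk down from $v$, always entering a child $c$ with the smallest $\bar g_c(s)$. Output the leaf $v_0$ that is reached. If $v=v_0$, stop.
> 3. Solve the path instance on this walk with parameters $B$ and $C=0$.
> 4. Call $\mathrm{Search}(u_j,\min\{2z_j,\mu(s)-1\})$ for every branch $u_j$.

We claim that if $0\le x_v^*\le B$, the procedure outputs every leaf below $v$ with $x_i^*>0$. Suppose that the walk enters $a$ and passes its sibling $b$. By (12),

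$$
g_a(s)\le\bar g_a(s)\le\bar g_b(s)\le g_b(\mu(s)),
$$

and the two ends differ by genericity. If $x_b^*\ge\mu(s)$, we must have $x_a^*\ge s$, since otherwise moving a unit from $b$ to $a$ would lower the cost. But then $x_v^*\ge s+\mu(s)>B$. Hence $x_b^*\le\mu(s)-1$. Together with Lemma 4.7, this shows that every recursive call satisfies the hypothesis of the claim. The claim follows by induction.

We next bound the output size, whether or not that hypothesis holds. We have $\mu(s)-1\le3B/4$. This is immediate for $s=1$. For $s=2$ and $s\ge3$, it follows because the minimality of $s$ gives $B\ge2$ and $B\ge3s-5$, respectively.

Thus, at recursion depth $k$, each parameter is at most $(3/4)^kB$. The parameters at that depth sum to at most $2^kB$, because the values $z_j$ in any call sum to its parameter. There are $O(\log W)$ levels, so only $W^{O(1)}$ calls have a positive parameter. Each outputs one leaf.

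*Proof of Lemma 4.6.* If the root is good, call $\mathrm{Search}(\mathrm{root},W)$.

Otherwise, the bad vertices form a tree containing the root and having at most $W$ minimal vertices. The bad vertices with exactly one bad child therefore form fewer than $2W$ maximal paths. On each such path, solve the path instance with $B=C=W$, taking $v_0$ to be the bad child at its lower end. Call $\mathrm{Search}(u_j,W)$ whenever $z_j>0$. Also call $\mathrm{Search}(c,W)$ for both children $c$ of every minimal bad vertex.

By (13), there are $O(W^3)$ initial calls. Every leaf with $x_i^*>0$ lies below a maximal good vertex of positive value. By Lemma 4.7, that vertex receives a call, so the leaf is output.

All paths processed here and in the recursive calls have disjoint sets of inner vertices, so the total time is $O(n\log W)$. After repeating the procedure on the reflected instance, we know that every leaf not output has value zero. ∎

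### 4.5 Proof of Theorem 4.1

Translate instance (3) so that $x^\circ=0$, and suppose that $\|x^*\|_1\le W$.

If $W>n$, give every leaf the box $[-W,W]$. The width is $2nW$, so Proposition 4.4 finds $x^*$ in $O(n\log W\log n)$ time.

If $W\le n$, apply Lemmas 4.5 and 4.6. In the original tree, fix the coordinates that have been determined and give the others the box $[-W,W]$. The width is now $W^{O(1)}$. Including the final use of Proposition 4.4, the time is $O(n\log^2W)$.

Theorem 3.1 therefore applies with $T(W)$ equal to a constant times $n\log W\cdot\log\min\{n,W\}$, which proves the theorem. ∎

## 5 Lower bound

Placing $\Theta(n)$ independent binary searches side by side gives a lower bound of order only $n\log(\eta/n)$, which says nothing when $\eta\le n$. Costs on non-singleton sets force a larger bound, even when only two coordinates are mispredicted.

**Theorem 5.1.** *Let $n\ge2$ and $E\ge32$. Suppose that a randomized algorithm solves, with probability at least $2/3$, every $n$-variable instance of $\mathsf{Laminar}$ that has a unique minimizer within $\ell_1$-distance $E$ of the prediction. Then it makes $\Omega(n\log E)$ evaluations in expectation on some such instance.*

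*Proof.* Let $m=n-1$, $R=0$, and $\hat x=0$. Fix $x_2=\dots=x_{n-1}=0$, and put a cost $f_k$ on $\{1,\dots,k\}$ for $k=1,\dots,m$. The problem is then to minimize $\sum_kf_k(t)$ over $t=x_1=-x_n$.

**Construction.** Let $\kappa=1/m$. For $\xi\in[-1,1]$, let $\psi_\xi$ vanish outside $[0,4]$ and linearly interpolate the following values at $0,1,2,3,4$:

$$
0,\qquad-6-\xi+\kappa,\qquad-6,\qquad-6+\xi+\kappa,\qquad0.
$$

Its slope increases by at least $2\kappa$ at each of $1,2,3$, and decreases by at most $7$ at each of $0,4$. Its slopes on $[1,2]$ and $[2,3]$ are $\xi-\kappa$ and $\xi+\kappa$.

Set $h=\lfloor\log_4(E/2)\rfloor-1\ge1$. Build a binary tree of intervals of depth $h$ with root $I_0=[0,4^{h+1}]$. The children of an interval are its second and third quarters.

For each interval $I$ of depth less than $h$, draw an index $k_I\in\{1,\dots,m\}$ and a sign $b_I\in\{\pm1\}$, all uniformly and independently. Put $\xi_{k,I}=b_I$ if $k=k_I$. In all other cases, including depth $h$, put $\xi_{k,I}=0$. With $\theta=\kappa/28$, define

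$$
f_k(t)=7\operatorname{dist}(t,I_0)+\sum_I\theta^{\operatorname{depth}(I)}\,\psi_{\xi_{k,I}}\!\left(\frac{4(t-\min I)}{|I|}\right).
$$

Each $f_k$ is convex. Indeed, the slope decreases of a child occur at interior quarter points of its parent, and at most two children meet at such a point. The slopes of a child are scaled by $4\theta$ relative to its parent. The parent's increase therefore compensates for them, since $2\cdot7\cdot4\theta=2\kappa$. The distance term compensates at the endpoints of $I_0$.

Since $\psi_\xi$ is affine in $\xi$, we have $\sum_k\psi_{\xi_{k,I}}=m\psi_{b_I\kappa}$ for $I$ of depth less than $h$. The total contribution of $I$ is thus constant on its left child if $b_I=1$, and on its right child if $b_I=-1$. Following these children defines the *true path* $I_0\supset I_1\supset\dots\supset I_h$.

On $I_h$, only the contribution of $I_h$ itself varies, and it has a strict minimum at the midpoint. By convexity, this integer is the unique minimizer of $\sum_kf_k$. The prediction error is at most $2\cdot4^{h+1}\le E$.

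**Counting queries.** Strengthen the oracle so that a query $(k,t)$ reveals $\xi_{k,I}$ for every $I$ containing $t$ in its interior. These values determine $f_k(t)$. Call $I$ *exposed* once a nonzero $\xi_{k,I}$ has been revealed.

Let $Q$ be the number of queries. For $j<h$, let $Q_j$ count the queries in the interior of $I_j$ that are issued while $I_j$ is unexposed.

Condition on the algorithm's random bits, all indices $k_I$, and the history before a query. The signs of unexposed intervals are still independent and uniform. The unexposed intervals of depth less than $h$ that contain the query in their interior form a chain. The $r$th largest of them is on the true path only if the signs of the preceding $r-1$ point toward it. This has probability at most $2^{1-r}$. Summing over $r$ and over all queries gives

$$
\sum_{j<h}\mathbb E\,Q_j\le2\,\mathbb E\,Q. \tag{14}
$$

Fix $j<h$, and let $p$ be the probability that $I_j$ is eventually exposed. Flipping $b_{I_j}$ preserves the distribution and changes the minimizer. If $I_j$ is never exposed, the flip does not change the run. The success probability is therefore at most $p+(1-p)/2$, so $p\ge1/3$.

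Now condition on all signs, which determine $I_j$, and on all remaining randomness except $k_{I_j}$. Until $I_j$ is exposed, the run does not depend on this uniform index. Hence $I_j$ is exposed with $Q_j\le m/6$ with probability at most $1/6$.

It follows that $\Pr[Q_j>m/6]\ge1/6$, and so $\mathbb E\,Q_j\ge m/36$. By (14), $\mathbb E\,Q\ge mh/72=\Omega(n\log E)$. Some instance in the support attains this bound. ∎

## 6 Conclusion and limitations

We have reduced the time for warm-started laminar convex minimization from $O(n\eta)$ to $O(n\log\eta\cdot\log\min\{n,\eta\})$ and removed the uniqueness assumption. The same algorithm runs in near-linear time without an informative prediction.

A factor of $\log\min\{n,\eta\}$ remains between our upper and lower bounds, and we do not know whether either is tight. The lower bound uses costs on non-singleton sets and does not apply to separable objectives. For special cases such as box constraints, specialized algorithms can be faster than ours. Our bounds count arithmetic operations and evaluations, and we have not tested the algorithm experimentally. Finally, the method relies on the tree structure and gives no new bound for general M-convex functions.
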